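\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0.15em,topsep=0.3em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\df}{\mathrm{df}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\bm 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vhat}{\widehat v}
\newcommand{\Ghat}{\widehat G}
\newcommand{\eps}{\varepsilon}
\newcommand{\sext}{s_{\mathrm{ext}}}
\newcommand{\smin}{s_{\min}}

\title{\bfseries Akaike's Formula and Universal Sparsity\\
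for Randomly Reweighted NPMLEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator (NPMLE) of a mixture usually has far fewer atoms than the sample size $n$. We identify the quantity that sets the number of atoms when the likelihood carries independent Gamma weights. For every smooth positive kernel on a cube, and for Gaussian location and regression mixtures with bounded parameters, it is the optimism of the ordinary NPMLE: the expected excess of its in-sample over its out-of-sample log-likelihood. On any finite grid of parameters, the expected number of atoms is asymptotic to one plus the optimism. On a Lipschitz $d_\Theta$-dimensional parameter set, the two agree within a factor $d_\Theta+1$. This nonparametric form of Akaike's formula allows misspecification and weights within $n^{-L}$ of one for any $L$. For arbitrary kernels, the number of atoms is at most a logarithmic multiple of the running maximum of the likelihood ratio statistic, and at most a constant multiple of the usual entropy bound. The weights cannot be dropped. We construct an infinitely differentiable kernel whose effective dimension grows arbitrarily slowly but whose ordinary NPMLE has at least $n/2$ support points with probability at least $1/3$.
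\end{abstract}

\section{Introduction}

Consider an independent sample $X_1,\ldots,X_n$ from a law $P$, and a kernel $\{p_\theta:\theta\in\Theta\}$ of probability densities. A mixing distribution $G$ on $\Theta$ has density and log-likelihood
\[
 f_G(x)=\int p_\theta(x)\,dG(\theta),\qquad L_n(G)=\sum_{i=1}^n\log f_G(X_i).
\]
The NPMLE of Kiefer and Wolfowitz (1956) is a maximizer $\Ghat_0$ of $L_n$. Lindsay (1983) showed that $n$ atoms always suffice. Computed solutions are much smaller, although nothing in the objective penalizes their size.

This effect is called self-regularization, and it has been explained for particular kernels. Polyanskiy and Wu (2020) proved $O(\log n)$ bounds for Gaussian and some other exponential-family mixtures on the line. Han, Shen and Wu (2026) treated $d$-dimensional Gaussian mixtures with means in a cube. They obtained $O_\PP\{(\log n/\log\log n)^d\}$ atoms in general, and $O_\PP(1)$ atoms when the true mixture is finite. Both papers count critical points of a holomorphic function.

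Jiang (2026) introduced a different approach through the randomly reweighted NPMLE
\begin{equation}\label{eq:est}
 \Ghat_W\in\argmax_G\sum_{i=1}^nW_i\log f_G(X_i),
 \qquad W_i\stackrel{\mathrm{iid}}\sim\mathrm{Gamma}(\alpha,\alpha).
\end{equation}
The weights are independent of the data and have mean one and variance $1/\alpha$. Jiang proved a polylogarithmic support bound for Gaussian mixtures. It follows from a bound of order $r+\log n$ for positive kernels whose relative fitted vectors lie polynomially close to an $r$-dimensional linear space.

These results leave two questions open. Is sparsity a feature of special kernels, or of maximum likelihood itself? And which quantity determines the number of atoms at a given $P$? We answer both for the reweighted NPMLE, and we show that the answer to the first is different for the ordinary NPMLE.

The determining quantity is the optimism
\begin{equation}\label{eq:opt}
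 \Opt_n=\EE\bigl[L_n(\Ghat_0)-nP\log f_{\Ghat_0}\bigr].
\end{equation}
In a regular, correctly specified parametric model, the optimism converges to the number of free parameters. This is the basis of the criterion of Akaike (1973), which Takeuchi (1976) adjusted for misspecification. Their arguments do not apply to mixtures. The parameter space is infinite-dimensional, the estimator lies on its boundary, and the likelihood ratio statistic can diverge even for compact $\Theta$ (Zhang and Volgushev, 2025). Our main result, Theorem~\ref{thm:akaike}, shows that the formula nevertheless holds. For smooth kernels with a $d_\Theta$-dimensional parameter,
\begin{equation}\label{eq:intro}
 \{1-o(1)\}\,\frac{1+\Opt_n}{d_\Theta+1}\le\EE\,\#\supp(\Ghat_W)\le\{1+o(1)\}(1+\Opt_n).
\end{equation}
In practice $\Theta$ is usually a finite grid (Koenker and Mizera, 2014). Then $d_\Theta=0$, however fine the grid, and \eqref{eq:intro} is an asymptotic equality. No identifiability or rate of convergence is assumed, and the model may be misspecified. The concentration $\alpha$ can be any large power of $n$, and for analytic kernels on a cube it can be $\exp(n^c)$.

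Upper bounds of the same kind need no smoothness. Theorem~\ref{thm:universal} bounds the number of atoms by the ordinary likelihood ratio statistic, maximized over sample sizes up to $n$, times a logarithm. It holds for every kernel and every $P$. Theorem~\ref{thm:entropy} shows that the classical entropy condition for a Hellinger rate $\eps_n$ also gives $O(n\eps_n^2)$ atoms. This order is attained by kernels of finite smoothness in every dimension. The theorem includes the Bayesian bootstrap $\alpha=1$ of Rubin (1981), which lies outside Jiang's theory.

Self-regularization is therefore universal after reweighting. Theorem~\ref{thm:counter} shows that it is not universal without reweighting, even for correctly specified $C^\infty$ kernels on the unit square.

The proofs pass through the degrees of freedom, the total sensitivity of the fitted log-densities to the log-weights. Jiang showed that $k$ atoms force a sensitivity of at least $k-1$, and exploited this by a local change of variables for the weights. We use the first idea as it stands and give a global version of the second. In Gaussian regression, Stein's lemma equates degrees of freedom with optimism (Stein, 1981; Efron, 2004). Their relation to the size of the solution is known for shape-restricted regression (Meyer and Woodroofe, 2000), the lasso (Zou, Hastie and Tibshirani, 2007) and its continuous analogue (Poon and Peyr\'e, 2019). In our problem the sensitivity concerns an almost invisible perturbation of the weights, whereas the optimism concerns the sample. The main new step, Proposition~\ref{prop:compare}, shows that the two agree. It integrates a smoothed maximum by parts, once in the weights and once in the observations, with an error that does not depend on the amount of smoothing.

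Section~\ref{sec:main} states the results. Section~\ref{sec:fixed} treats a fixed dataset, Section~\ref{sec:smooth} connects the weights to the sample, and Section~\ref{sec:disc} discusses limitations. The appendices contain the proofs.

\paragraph{Notation.}
Operations on vectors act coordinatewise, $\one$ is the vector of ones, and $\norm\cdot$ is the Euclidean norm. We write $\xi=W-\one$, $P_n=n^{-1}\sum_i\delta_{X_i}$, $P_n^W=n^{-1}\sum_iW_i\delta_{X_i}$ and $Pg=\int g\,dP$. Further, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\norm g_{C^k}=\sum_{j\le k}\sup\norm{\nabla^jg}$. Constants $C,c>0$ may change between occurrences and never depend on $n$.

\section{Model, degrees of freedom, and main results}\label{sec:main}

\subsection{General mixtures and their optimizers}

Call $A(\theta)=(p_\theta(X_i))_{i\le n}$ the evaluation vector of $\theta$. The following condition is in force throughout and ensures that the estimators exist.

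\begin{assumption}\label{ass:basic}
Almost surely, $A(\Theta)\subset[0,\infty)^n$ is compact and no coordinate vanishes on all of it. The suprema, support sizes and selected maximizers below are measurable.
\end{assumption}

The fitted vectors $(f_G(X_i))_{i\le n}$ form the convex hull $\mathcal C$ of $A(\Theta)$. For $w\in(0,\infty)^n$, let $\vhat(w)$ be the unique maximizer of $w^\top\log v$ over $\mathcal C$. Put
\[
 z(w)=\log\vhat(w),\qquad \df(w)=\sum_{i=1}^nw_i\frac{\partial z_i}{\partial w_i}(w).
\]
The degrees of freedom $\df(w)$ exist for almost every $w$ (Theorem~\ref{thm:fixed}).

An \emph{extreme optimizer} is a finitely supported maximizer of the $w$-weighted likelihood whose evaluation vectors are affinely independent. For positive continuous kernels, these are the extreme points of the set of maximizers (Jiang, 2026, Lemma~4). By Carath\'eodory's argument, every maximizer of smallest support is extreme, and so is a unique maximizer. Let $\sext(w)$ and $\smin(w)$ be the largest and smallest numbers of atoms of an extreme optimizer. We always take $\Ghat_W$ to be extreme.

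We say that the kernel has \emph{dimension} $d_\Theta$ if $\Theta$ is a bounded subset of $\RR^{d_\Theta}$ and $\theta\mapsto p_\theta(x)$ is Lipschitz for each $x$. Any finite $\Theta$ has dimension zero.

\subsection{Akaike's formula}

\begin{assumption}\label{ass:smooth}
The observations lie in $\RR^d$, and one of the following holds.
\begin{enumerate}
\item[(S)] The sample space is $[-1,1]^d$, and $P$ has a positive $C^1$ density on it. The kernel is bounded away from zero, and $\sup_\theta\norm{p_\theta}_{C^k}<\infty$ for every $k$.
\item[(G)] An observation is $x=(x',y)$, where the covariate $x'$ is absent or has a positive $C^1$ density on $[-1,1]^{d'}$. The kernel is $p_\theta(x)=\phi\{y-\mu_\theta(x')\}$, where $\phi$ is the standard Gaussian density and $\mu_\theta$ is the affine map with coefficients $\theta\in\Theta\subset B(0,S)$. Under $P$, the law of $y$ given $x'$ is such a mixture, with mixing distribution supported in $B(0,S)$ but not necessarily in $\Theta$.
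\end{enumerate}
\end{assumption}

Case (S) places no structure on $\Theta$ and no relation between $P$ and the kernel. Case (G) contains the Gaussian location model of Jiang (2026) and mixtures of linear regressions.

\begin{theorem}[Akaike's formula]\label{thm:akaike}
Suppose that Assumption~\ref{ass:smooth} holds. Fix $L\ge3$ and put $e_n=n^{-1/(2d+8)}$. There is an $n_0$, depending only on $L$, $d$ and the bounds in the assumption, such that the following hold for $n\ge n_0$ and $n^3\le\alpha\le n^L$.
\begin{enumerate}
\item The optimism \eqref{eq:opt} of the ordinary NPMLE satisfies
\[
 |\Opt_n-\EE\,\df(W)|\le e_n\{1+\EE\,\df(W)\}.
\]
\item We have $(1-e_n)\,\EE\,\sext(W)\le1+\Opt_n$. If the kernel has dimension $d_\Theta$, then also
\[
 1+\Opt_n\le(1+e_n)(d_\Theta+1)\,\EE\,\smin(W).
\]
\item If $\Theta$ is finite, of any size and possibly depending on $n$, then
\[
 \EE\,\#\supp(\Ghat_W)=\{1+O(e_n)\}(1+\Opt_n).
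\]
\end{enumerate}
The same statements hold for all $1\le\alpha\le n^L$ with $\Opt_n$ replaced by $\Opt_{n,\alpha}$, defined by \eqref{eq:opt} with $\Ghat_W$ in place of $\Ghat_0$. In case \textup{(S)}, suppose that the $p_\theta$ have uniformly bounded holomorphic extensions to a common neighborhood of the cube. Then $n^L$ may be replaced by $\exp(n^c)$, where $c>0$ depends only on $d$.
\end{theorem}

If $P$ has density $f_{G^*}$, then
\[
 \Opt_n=\EE\{L_n(\Ghat_0)-L_n(G^*)\}+n\,\EE\,\mathrm{KL}(f_{G^*}\Vert f_{\Ghat_0}).
\]
At each $G^*$, the number of atoms thus tracks the likelihood ratio statistic plus $n$ times the Kullback--Leibler risk. In particular, for a finite-dimensional kernel its mean stays bounded if and only if both of these terms do. Part (i) also says that $L_n(\Ghat_0)-\df(W)$ estimates the predictive log-likelihood of the ordinary NPMLE with a bias that is $o(1+\Opt_n)$. On a grid, the correction $\df(W)$ is the number of atoms of $\Ghat_W$ minus one.

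\subsection{Arbitrary kernels}

Fix a mixing distribution $G^*$ such that $f^*=f_{G^*}$ is positive $P$-almost everywhere. Define
\[
 \Lambda_n=\max_{m\le n}\sup_G\sum_{i=1}^m\log\frac{f_G(X_i)}{f^*(X_i)}.
\]

\begin{theorem}[Universal sparsity]\label{thm:universal}
Let the kernel and $P$ be arbitrary. For $n\ge2$, $b>0$ and $0<\delta\le1/2$, take $\alpha=4(b+1)\delta^{-2}\log n$. For every $\lambda\ge1$, with probability at least $1-2\PP(\Lambda_n>\lambda)-3n^{-b}$,
\begin{enumerate}
\item $\sext(W)\le C_b\,\lambda\,\delta^{-1}\log n$, where $C_b$ depends only on $b$;
\item $\max_i|W_i-1|\le\delta$;
\item $L_n(\Ghat_0)-L_n(\Ghat_W)\le6\delta\lambda$ and $\norm{z(W)-z(\one)}^2\le12\delta\lambda$.
\end{enumerate}
\end{theorem}

Every bound on $\Lambda_n$ thus gives an exact sparsity bound. Under the entropy condition used to prove rates for convex models (van de Geer, 2000), the logarithm can be removed. Put
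\[
 h_G=\frac{f_G-f^*}{f_G+f^*},\qquad \mathcal H_\sigma=\{h_G:Ph_G^2\le\sigma^2\},
\]
and write $N_{[\,]}$ for bracketing numbers.

\begin{theorem}[Sparsity at the statistical rate]\label{thm:entropy}
Suppose that $P(f_G/f^*)\le1$ for all $G$, as is the case when $P$ has density $f^*$. Let $\eps_n\ge n^{-1/2}$ satisfy
\begin{equation}\label{eq:entropy}
 \int_0^\sigma\sqrt{\log N_{[\,]}(u,\mathcal H_\sigma,L^2(P))}\,du\le\sqrt n\,\eps_n\sigma
 \qquad\text{for all }\sigma\ge\eps_n.
\end{equation}
There is a universal constant $C$ such that, for each $\alpha\ge1$, with probability at least $1-Ce^{-n\eps_n^2}$,
\[
 \sext(W)\le C\sqrt\alpha\,n\eps_n^2.
\]
If $P$ has density $f^*$, then $H^2(f_{\Ghat_W},f^*)\le C\eps_n^2$ on the same event.
\end{theorem}

\begin{corollary}[Kernels of finite smoothness]\label{cor:besov}
On the $d$-dimensional torus, let $p_\theta=K(\cdot-\theta)$. Suppose that $K$ is a positive density in the Besov space $B^\beta_{1,\infty}$ with $\beta>d$, and that its Fourier coefficients satisfy $|\widehat K(j)|\ge c(1+\norm j)^{-\beta}$. Let $P$ have density $f_{G^*}$, where $G^*$ has a square-integrable density. For fixed $\alpha\ge1$, with probability tending to one,
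\[
 c\,n^{d/(2\beta+d)}\le\smin(W)\le\sext(W)\le C\,n^{d/(2\beta+d)}.
\]
\end{corollary}

\subsection{The weights cannot be dropped}

\begin{theorem}[Failure of ordinary self-regularization]\label{thm:counter}
Let $r_n\to\infty$ arbitrarily slowly. There is a kernel of densities $p_\theta(x)$, infinitely differentiable in $(\theta,x)\in[0,1]^2$, with $1/2\le p_\theta\le3/2$ and $p_0=1$, such that for all large $n$:
\begin{enumerate}
\item all $p_\theta$ lie within uniform distance $e^{-n}$ of one linear space of dimension at most $r_n$;
\item for a sample from $p_0$, with probability at least $1/3$, every ordinary NPMLE has at least $n/2$ support points.
\end{enumerate}
\end{theorem}

By (i) and Carath\'eodory's theorem, every mixture in this model is within $2e^{-n}$ of one with $r_n+1$ atoms. By (i) and Theorem~2 of Jiang (2026), the reweighted NPMLE with $\alpha=n^L$ has $O_\PP(r_n)$ atoms. The model satisfies (S), so $\Opt_n=o(n)$ by the uniform law of large numbers. Hence Theorem~\ref{thm:akaike}(ii), which holds for arbitrarily large powers $\alpha=n^L$, fails for unit weights.

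\section{Degrees of freedom for a fixed dataset}\label{sec:fixed}

In this section only the weights are random. The weighted fit is characterized by the first-order condition
\begin{equation}\label{eq:kkt}
 \sum_iw_i\{v_i/\vhat_i(w)-1\}\le0\qquad\text{for all }v\in\mathcal C.
\end{equation}
Let $\Delta=z(w')-z(w)$. Adding \eqref{eq:kkt} at $w$ and at $w'$ gives
\[
 \sum_i\{w_i(e^{\Delta_i}-1-\Delta_i)+w_i'(e^{-\Delta_i}-1+\Delta_i)\}\le(w'-w)^\top\Delta.
\]
Since $2\cosh s-2\ge s^2$, it follows that
\begin{equation}\label{eq:mono}
 \sum_i\min(w_i,w_i')\,\Delta_i^2\le(w'-w)^\top\Delta.
\end{equation}
As in Jiang (2026), define
\begin{equation}\label{eq:Z}
 Z=\xi^\top\{z(W)-z(\one)\}
 =W^\top\{z(W)-z(\one)\}+\{L_n(\Ghat_0)-L_n(\Ghat_W)\}.
\end{equation}
Both terms on the right are nonnegative.

\begin{theorem}[Atoms and degrees of freedom]\label{thm:fixed}
Fix the dataset and any $\alpha>0$.
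\begin{enumerate}
\item The map $z$ is locally Lipschitz, and $\sext(w)-1\le\df(w)\le n$ for almost every $w$. If the kernel has dimension $d_\Theta$, then $\df(w)\le(d_\Theta+1)\smin(w)-1$ for almost every $w$.
\item $\EE\,\df(W)=\alpha\,\EE Z$.
\item Fix $v^*\in(0,\infty)^n$, $0<\eta\le1/2$ and $q>0$, and put $h=\{\vhat(W)-v^*\}/\{\vhat(W)+v^*\}$. With probability at least $1-e^{-q}$,
\[
 \df(W)\le4\alpha\,\xi^\top h+(1+4\alpha\eta)\norm h^2+4q/\eta.
\]
\item With probability at least $1-e^{-q}$, $\df(W)\le(8\alpha+2)Z+8q$.
\end{enumerate}
\end{theorem}

The lower bound in (i) is Jiang's support--sensitivity inequality. The upper bound parallels one of Poon and Peyr\'e (2019) for squared loss. Part (iii) replaces Jiang's determinant moment bound by one that needs neither localization nor a low-dimensional subspace.

\section{Smooth kernels: from the weights to the sample}\label{sec:smooth}

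We now work under the hypotheses of Theorem~\ref{thm:akaike}, with $\alpha\ge1$ and $n$ large. Set
\[
 r=n^{-1/(d+4)},\qquad \kappa=r^{-1/20},\qquad \eps=n^{-4}\alpha^{-1}.
\]
Let $t_G=\log f_G$ in case (S), and $t_G(x)=\log\{f_G(x)/\phi(y)\}$ in case (G). Then $\Opt_n=\EE\,n(P_n-P)t_{\Ghat_0}$. The first lemma says that the difference of two log-densities is either negligible or spread out.

\begin{lemma}[Comparison of norms]\label{lem:norms}
There is a box $Q=\prod_j[-\ell_j,\ell_j]$ with $1\le\ell_j\le C\sqrt{\log n}$ and $P(Q^c)\le n^{-10}$ for which the following hold, with all norms taken on $Q$. Let $P_Q$ and $\gamma$ be $P$ and the standard Gaussian law conditioned on $Q$, and let $\rho=dP_Q/d\gamma$. Then $\norm\rho_{C^1}$, $\norm{1/\rho}_{C^1}$ and all $\norm{t_G}_{C^2}$ are at most $\kappa$. Every $u=t_G-t_{G'}$ with $\norm u_\infty\ge\eps$ satisfies
\begin{equation}\label{eq:nik}
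 \norm u_{C^2}\le\kappa\,(P_Qu^2)^{1/2}.
\end{equation}
\end{lemma}

For the rest of this section, suppose that $P=P_Q$. The next lemma is a version of the covariance identities of Stein's method; see Nourdin and Peccati (2012).

\begin{lemma}[Integration by parts in the data]\label{lem:stein}
There is a linear map $T:C^1(Q)\to C^1(Q;\RR^d)$ with $\norm{Tu}_{C^1}\le C\kappa^3\norm u_{C^1}$ such that $P\{(u-Pu)\varphi\}=P(Tu\cdot\nabla\varphi)$ for all Lipschitz $\varphi$.
\end{lemma}

We discard atypical samples by a Lipschitz cutoff, which can be differentiated. Define
\[
 D=\sup_{\norm g_{C^1}\le1}|(P_n^W-P)g|,\qquad \chi=\min\{1,(2-D/r)_+\}.
\]

\begin{lemma}[Cutoff]\label{lem:cutoff}
We have $\PP(D\ge r)\le e^{-\sqrt n}$ and, almost surely,
\[
 \sum_i\{W_i|\partial_{w_i}\chi|+\norm{\nabla_{x_i}\chi}\}\le4r^{-1}\one_{\{D\ge r\}}.
\]
On $\{\chi>0\}$, we have $\sum_iW_i\le2n$, and $Pu^2\le2P_n^Wu^2$ for every $u$ satisfying \eqref{eq:nik}.
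\end{lemma}

\begin{proposition}[Agreement of two covariances]\label{prop:compare}
Let $\mathcal T$ be a finite set of functions with $C^2$ norm at most $\kappa$, all of whose differences satisfy \eqref{eq:nik}. Let $\bar t$ be the average of the maximizers of $P_n^Wt$ over $\mathcal T$, and put
\[
 I=\alpha\,\EE\Bigl[\chi\sum_i\xi_i\bar t(X_i)\Bigr],\qquad J=\EE\bigl[\chi\,n(P_n-P)\bar t\,\bigr].
\]
Then $|J-I|\le C\kappa^5r|I|+C/n$, where $C$ depends on neither $\mathcal T$ nor $\alpha$.
\end{proposition}

Here $I$ measures how strongly the fit follows the weights, and $J$ how strongly it follows the sample. Since the bound does not involve the size of $\mathcal T$, we may apply it to a net of the mixture model that is much finer than the weight perturbation. Then $I$ approximates the expected degrees of freedom and $J$ approximates the optimism.

\section{Discussion}\label{sec:disc}

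After reweighting, the size of the NPMLE is governed by its statistical complexity. This is a bound for every kernel, and an asymptotic identity for smooth kernels on a grid. The example of Theorem~\ref{thm:counter} shows what the weights do. Its many atoms come from exact ties in the first-order condition, and a tiny random perturbation breaks those ties. A sparsity theorem for the ordinary NPMLE must therefore use more than infinite differentiability and small effective dimension.

Our upper bounds on the support concern the reweighted estimator, so they complement the Gaussian results of Han, Shen and Wu (2026). They apply to extreme optimizers, because uniqueness cannot hold for all kernels. Theorem~\ref{thm:akaike} concerns expectations, and we have not determined the fluctuations. Finally, the kernel of Theorem~\ref{thm:counter} is neither identifiable nor analytic. For analytic kernels on a cube we have shown that an exponentially small perturbation suffices, but not whether any perturbation is needed.

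\section*{References}
{\small
\begin{description}[itemsep=0pt,parsep=1pt,font=\normalfont]
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.
\item Edmunds, D. E. and Triebel, H. (1996). \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.
\item Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99, 619--632.
\item Evans, L. C. and Gariepy, R. F. (2015). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2286--2319.
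\item Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
\item Hudson, H. M. (1978). A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 473--484.
\item Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.
\item Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.
\item Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. \emph{J. Amer. Statist. Assoc.} 109, 674--685.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.} 11, 86--94.
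\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.
\item Montgomery, H. L. (1994). \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society.
\item Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\item Poon, C. and Peyr\'e, G. (2019). Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577.
\item Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.} 9, 130--134.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
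\item Takeuchi, K. (1976). Distribution of information statistics and a criterion of model fitting (in Japanese). \emph{Suri-Kagaku} 153, 12--18.
\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\item Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
\item Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.} 35, 2173--2192.
\end{description}}

\appendix

\section{Proofs of the main results}

We use three facts about $W_i\sim\mathrm{Gamma}(\alpha,\alpha)$. First, its density $g_\alpha$ satisfies $\{wg_\alpha(w)\}'=-\alpha(w-1)g_\alpha(w)$. This gives the identity of Hudson (1978),
\begin{equation}\label{eq:gamma}
 \alpha\,\EE\{\xi_i\varphi(W_i)\}=\EE\{W_i\varphi'(W_i)\},
\end{equation}
for locally Lipschitz $\varphi$ with $w\varphi'(w)$ bounded. Second, $\log\EE e^{s\sqrt\alpha\xi_i}\le s^2$ for $|s|\le\sqrt\alpha/2$. Hence $\sqrt\alpha\,\xi_i$ and $W_i$ are subexponential uniformly in $\alpha\ge1$. Third, this bound gives $\PP(|\xi_i|>\delta)\le2e^{-\alpha\delta^2/4}$ for $\delta\le1$.

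\subsection{Proof of Theorem~\ref{thm:akaike}}

\emph{Step 1: restriction to the box.} In case (S), $P=P_Q$. In case (G), samples from $P$ and $P_Q$ can be coupled to agree with probability at least $1-n^{-9}$. We have $0\le\df\le n$ and $|t_G(x)|\le C(1+\norm y)$. By Cauchy--Schwarz, replacing $P$ by $P_Q$ therefore changes $\EE\,\df(W)$, $\Opt_n$ and $\Opt_{n,\alpha}$ by $O(1/n)$. We may thus assume that $P=P_Q$.

\emph{Step 2: near-maximizers are uniformly close.} Write $t_W=t_{\Ghat_W}$. Suppose that $\chi>0$ and that the weighted log-likelihood of $G$ is within $\tau$ of the maximum. Put $u=t_G-t_W$. Then $-nP_n^Wu\le\tau$, and \eqref{eq:kkt} gives $P_n^W(e^u-1)\le0$. Since $e^s-1-s\ge s^2/(2+|s|)$ and $|u|\le2\kappa$, we obtain $P_n^Wu^2\le4\kappa\tau/n$. If $\norm u_\infty\ge\eps$, Lemmas~\ref{lem:norms} and~\ref{lem:cutoff} give $\norm u_\infty^2\le2\kappa^2P_n^Wu^2$. In either case,
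\begin{equation}\label{eq:stable}
 \norm{t_G-t_W}_\infty\le\eps+(8\kappa^3\tau/n)^{1/2}.
\end{equation}

\emph{Step 3: a fine net.} Let $\mathcal T$ be a maximal subset of $\{t_G\}$ with pairwise uniform distances at least $\eps$. It is finite by the Arzel\`a--Ascoli theorem, and Proposition~\ref{prop:compare} applies to it. On $\{\chi>0\}$, each maximizer over $\mathcal T$ has $\tau\le2n\eps$. By \eqref{eq:stable},
\[
 \norm{\bar t-t_W}_\infty\le5\kappa^{3/2}n^{-2}\alpha^{-1/2}.
\]
Since $\alpha\EE\sum_i|\xi_i|\le n\sqrt\alpha$, replacing $\bar t$ by $t_W$ changes $I$ and $J$ by $O(\kappa^{3/2}/n)$.

The values $t_W(X_i)$ and $z_i(W)$ differ by a function of $X_i$ alone. By \eqref{eq:gamma} and Lemma~\ref{lem:cutoff},
\[
 \alpha\EE\Bigl[\chi\sum_i\xi_it_W(X_i)\Bigr]
 =\EE[\chi\,\df(W)]+\EE\sum_iW_i(\partial_{w_i}\chi)\,t_W(X_i)
 =\EE\,\df(W)+O(1/n).
\]
Lemma~\ref{lem:cutoff} also gives $\EE[\chi\,n(P_n-P)t_W]=\Opt_{n,\alpha}+O(1/n)$. Proposition~\ref{prop:compare} now yields
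\[
 |\Opt_{n,\alpha}-\EE\,\df(W)|\le C\kappa^5r\,\EE\,\df(W)+C\kappa^{3/2}/n.
\]

\emph{Step 4: the ordinary NPMLE.} By \eqref{eq:Z}, the bound \eqref{eq:stable} applies to $\Ghat_0$ with $\tau=Z$. Theorem~\ref{thm:fixed} gives $\EE Z\le n/\alpha$. For $\alpha\ge n^3$, it follows that
\[
 |\Opt_n-\Opt_{n,\alpha}|\le2n\{\eps+(8\kappa^3/\alpha)^{1/2}\}+O(1/n)=O(\kappa^{3/2}n^{-1/2}).
\]
Both $\kappa^5r=r^{3/4}$ and $\kappa^{3/2}n^{-1/2}$ are of smaller order than $e_n=r^{1/2}$. This proves (i) and its analogue for $\Opt_{n,\alpha}$. Parts (ii) and (iii) follow from Theorem~\ref{thm:fixed}(i). The upper limit on $\alpha$ enters only through Lemma~\ref{lem:norms}, whose proof also covers the analytic case.\qed

\subsection{Proof of Theorem~\ref{thm:universal}}

Part (ii) fails with probability at most $2n^{-b}$. Suppose that it holds, so that $y^\pm=\one\pm\xi/\delta$ lie in $[0,2]^n$. Let $\Lambda^+$ and $\Lambda^-$ be the statistic $\Lambda_n$ computed after sorting the sample by decreasing and by increasing weight. Each has the law of $\Lambda_n$, because the weights are independent of the data.

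We use the level-set decomposition familiar from multiplier inequalities; see Han and Wellner (2019). For any vector $t$ with entries $\log(f_G/f^*)(X_i)$,
\[
 (y^\pm)^\top t=\int_0^2\sum_{i:\,y_i^\pm>s}t_i\,ds\le2\Lambda^\pm.
\]
Let $t^W$ and $t^0$ be these vectors for $\Ghat_W$ and $\Ghat_0$. Comparison with $G^*$ gives $W^\top t^W\ge0$ and $\one^\top t^0\ge0$. Since $y^+=W+(1-\delta)\xi/\delta$,
\[
 Z=\xi^\top t^W-\xi^\top t^0
 \le\frac\delta{1-\delta}(y^+)^\top t^W+\delta(y^-)^\top t^0
 \le4\delta\Lambda^++2\delta\Lambda^-.
\]
Thus $Z\le6\delta\lambda$ outside a further event of probability at most $2\PP(\Lambda_n>\lambda)$. Part (iii) follows from \eqref{eq:Z} and \eqref{eq:mono}. Part (i) follows from Theorem~\ref{thm:fixed}(i) and (iv) with $q=b\log n$.\qed

\subsection{Proof of Theorem~\ref{thm:entropy}}

The claims are trivial for $\eps_n>1$, so assume that $\eps_n\le1$. We use the following inequality (Massart, 2007, Theorem~6.8 and Corollary~6.9). Let $Y_i$ be iid, and let every $g$ in a class satisfy $\EE|g(Y_1)|^k\le k!\,\sigma^2B^{k-2}/2$ for all $k\ge2$. Suppose that, for each $u$, the class is covered by $e^{E(u)}$ brackets whose widths satisfy the same bounds with $u$ in place of $\sigma$. Then, with probability at least $1-e^{-x}$,
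\[
 \sup_g\sum_i\{g(Y_i)-\EE g(Y_i)\}
 \le C\Bigl\{\sqrt n\int_0^\sigma\sqrt{E(u)}\,du+(B+\sigma)E(\sigma)+\sigma\sqrt{nx}+Bx\Bigr\}.
\]

\emph{Three empirical processes.} Put
\[
 \nu(h)=\Bigl|\sum_i\sqrt\alpha\,\xi_ih(X_i)\Bigr|+n|(P_n-P)h|+n|(P_n-P)h^2|.
\]
A bracket $[l,u]\subset[-1,1]$ for $h$ gives a bracket of width $\sqrt\alpha|\xi_i|(u-l)$ for $\sqrt\alpha\xi_ih$, and one of width at most $2(u-l)$ for $h^2$. The inequality therefore applies to all three processes and both signs, with a universal $B$ and with $\sigma$ multiplied by a universal constant. Take $\sigma=2^j\eps_n\le2$ and $x=(j+1)n\eps_n^2$ for $j\ge0$. Condition \eqref{eq:entropy} bounds the entropy of $\mathcal H_\sigma$ at scale $\sigma$ by $n\eps_n^2$, and so
\[
 \sup_{\mathcal H_\sigma}\nu\le C2^j\sqrt{j+1}\,n\eps_n^2\le C'n\eps_n^2+n\sigma^2/16.
\]
A union bound over $j$ shows that, with probability at least $1-Ce^{-n\eps_n^2}$,
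\begin{equation}\label{eq:nu}
 \nu(h_G)\le Cn\eps_n^2+nPh_G^2/4\qquad\text{for all }G.
\end{equation}

\emph{Localization.} Let $h=h_{\Ghat_W}$ and $f=f_{\Ghat_W}$. Since $|h|\le1$,
\begin{equation}\label{eq:h}
 \frac{f^*}f-1=\frac{-2h}{1+h}\ge-2h,\qquad \frac f{f^*}-1=\frac{2h}{1-h}\ge2h+h^2.
\end{equation}
The first inequality and \eqref{eq:kkt} give $P_n^Wh\ge0$. The second and the hypothesis give $Ph\le-Ph^2/2$. Hence $nPh^2/2\le-nPh\le\nu(h)$. By \eqref{eq:nu}, each of $nPh^2$, $-nPh$, $\nu(h)$ and $nP_nh^2$ is at most $Cn\eps_n^2$.

\emph{Conclusion.} Apply Theorem~\ref{thm:fixed}(iii) conditionally on the data, with $v_i^*=f^*(X_i)$, $\eta=1/(2\sqrt\alpha)$ and $q=n\eps_n^2$. It gives
\[
 \sext(W)-1\le\sqrt\alpha\,\{4\nu(h)+3nP_nh^2+8n\eps_n^2\}\le C\sqrt\alpha\,n\eps_n^2.
\]
If $P$ has density $f^*$, then $H^2(f,f^*)\le\int(f-f^*)^2/(f+f^*)=-2Ph\le C\eps_n^2$. This bound holds for all weighted maximizers at once.\qed

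\subsection{Proof of Corollary~\ref{cor:besov}}

The densities $f_G=K*G$ are uniformly bounded above and away from zero, and they lie in a ball of $B^\beta_{1,\infty}$. For $\beta>d$, this ball has metric entropy $O(u^{-d/\beta})$ in the uniform norm (Edmunds and Triebel, 1996, Section~3.3). Thus \eqref{eq:entropy} holds with $\eps_n=Cn^{-\beta/(2\beta+d)}$. Theorem~\ref{thm:entropy} gives the upper bound, and also $\norm{f_{\Ghat_W}-f^*}_{L^2}\le C\eps_n$.

The lower bound uses a Fej\'er kernel argument; see Montgomery (1994). Let $G$ have $k$ atoms, and let $c_j$ and $c_j^*$ be the Fourier coefficients of $G$ and $G^*$. The product Fej\'er kernel of order $N$ is nonnegative and equals $N^d$ at zero. Integrating it against $G\otimes G$ gives $\sum_{\norm j_\infty<N}|c_j|^2\ge N^d/k$. Put $B^2=\sum_j|c_j^*|^2$ and $N=\lceil\{(B+1)^2k\}^{1/d}\rceil$. Then $\sum_{\norm j_\infty<N}|c_j-c_j^*|^2\ge1$, so $\norm{f_G-f^*}_{L^2}\ge ck^{-\beta/d}$. For a weighted maximizer, this forces $k\ge c\eps_n^{-d/\beta}$.\qed

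\section{Proof of the fixed-dataset theorem}

\emph{Regularity.} Let $M_i=\max_{v\in\mathcal C}v_i$. By \eqref{eq:kkt}, $M_iw_i/\sum_jw_j\le\vhat_i(w)\le M_i$. By \eqref{eq:mono} and Cauchy--Schwarz, $z$ is locally Lipschitz. It is a continuous subgradient of the convex function $\Psi(w)=w^\top z(w)$, so $z=\nabla\Psi$. At almost every $w$ we may therefore define the symmetric matrix
\[
 R_w=\diag(w)^{1/2}\,\nabla^2\Psi(w)\,\diag(w)^{1/2},\qquad \tr R_w=\df(w).
\]
Letting $w'\to w$ in \eqref{eq:mono} gives $R_w^2\preceq R_w$. Thus all eigenvalues of $R_w$ lie in $[0,1]$, and $0\le\df(w)\le n$.

\emph{The lower bound in \textup{(i)}.} We recall Jiang's argument. For an extreme optimizer with atoms $\theta_1,\ldots,\theta_k$, the space
\[
 U=\Bigl\{\sum_jc_jA(\theta_j)/\vhat(w):\sum_jc_j=0\Bigr\}
\]
has dimension $k-1$. For $u\in U$ and small $|s|$, the vector $\vhat(w)(\one+su)$ lies in $\mathcal C$. Hence $w^\top u=0$. Using this vector as a candidate for the weights $w(\one+su)$ gives
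\[
 \Psi(w+swu)\ge\Psi(w)+s(wu)^\top z(w)+\frac{s^2}2\sum_iw_iu_i^2+o(s^2).
\]
So $y^\top R_wy\ge\norm y^2$ on the space $\sqrt w\,U$, and $\tr R_w\ge k-1$.

\emph{The upper bound in \textup{(i)}.} Fix $k$ and put $m=(d_\Theta+1)k-1$. We may assume that $m<n$. The fitted vectors of mixing distributions with at most $k$ atoms form a finite union of Lipschitz images of subsets of $\RR^m$. Their projection onto any $m+1$ coordinates is therefore Lebesgue-null. Choose $m+1$ coordinates of $\vhat$, and regard them as a function of $m+1$ weights with the others fixed. By the area formula (Evans and Gariepy, 2015, Chapter~3), the Jacobian of this map vanishes almost everywhere on $\{\smin\le k\}$. By Fubini's theorem, $R_w$ has rank at most $m$ almost everywhere on that set. Its trace is then at most $m$.

\emph{Part \textup{(ii)}.} We have $0\le w_i\,\partial z_i/\partial w_i\le1$, and the bounds on $\vhat_i$ ensure integrability. Apply \eqref{eq:gamma} to $z_i$ for each $i$, sum, and use $\EE\xi=0$.

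\emph{Part \textup{(iii)}: injectivity.} As a function of $w$, $h_i=\tanh\{(z_i-\log v_i^*)/2\}$. Consider the map $\mathcal F(w)=w\{\one+\eta h(w)\}$ on $(0,\infty)^n$. If $\mathcal F(w)=\mathcal F(w')$, then $(w_i'-w_i)\{z_i(w')-z_i(w)\}\le0$ for every $i$, because $h_i$ increases with $z_i$. By \eqref{eq:mono}, $z(w')=z(w)$, and so $w'=w$.

\emph{Part \textup{(iii)}: the Jacobian.} Let $B$ be diagonal with entries
\[
 B_{ii}=\frac{\eta(1-h_i^2)}{2(1+\eta h_i)}\ge\frac\eta3(1-h_i^2).
\]
Then $\det D\mathcal F=\prod_i(1+\eta h_i)\det(\mathrm{Id}+R_w^{1/2}BR_w^{1/2})$. The matrix $R_w^{1/2}\diag(\one-h^2)R_w^{1/2}$ has eigenvalues in $[0,1]$ and trace at least $\df(w)-\norm h^2$. Since $\log(1+\eta s/3)\ge\eta s/4$ on $[0,1]$,
\[
 \det D\mathcal F\ge\prod_i(1+\eta h_i)\,\exp\Bigl[\frac\eta4\{\df(w)-\norm h^2\}\Bigr].
\]

\emph{Part \textup{(iii)}: the density ratio.} The ratio of the product Gamma density at $\mathcal F(w)$ to that at $w$ is $\prod_i(1+\eta h_i)^{\alpha-1}e^{-\alpha\eta w^\top h}$. By the area formula for injective maps, this ratio times the Jacobian has expectation at most one. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we get
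\[
 \EE\exp\Bigl[\frac\eta4\bigl\{\df(W)-4\alpha\,\xi^\top h-(1+4\alpha\eta)\norm h^2\bigr\}\Bigr]\le1.
\]
Markov's inequality proves (iii).

\emph{Part \textup{(iv)}.} Take $v^*=\vhat(\one)$ and $\eta=1/2$, and put $t=z(W)-z(\one)$. Condition \eqref{eq:kkt} at $W$ and at $\one$ reads
\begin{equation}\label{eq:two}
 \sum_iW_i(e^{-t_i}-1)\le0,\qquad \sum_i(e^{t_i}-1)\le0.
\end{equation}
With \eqref{eq:h}, this gives $W^\top h\ge0$ and $\one^\top h\le-\norm h^2/2$. Hence $\norm h^2\le2\xi^\top h$.

Next, $\tanh(s/2)\le s+(e^{-s}-1)/2$ for all real $s$. For $s\ge0$, this follows from $\tanh(s/2)\le s/2$. For $s=-a<0$, it follows from $a/2-\tanh(a/2)\le a^3/24\le(e^a-1-a)/2$. Applying the inequality at $\pm t_i$ and using \eqref{eq:two} gives $W^\top h\le W^\top t$ and $-\one^\top h\le-\one^\top t$. Thus $\xi^\top h\le Z$, and (iv) follows from (iii).\qed

\section{Proofs for smooth kernels}

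\subsection{Proof of Lemma~\ref{lem:norms}}

For a polynomial $\pi$ of degree at most $m\ge1$ in each variable, the inequalities of Markov and Nikolskii on $[-1,1]^d$ state that $\norm\pi_{C^2}\le Cm^4\norm\pi_\infty$ and $\norm\pi_\infty\le Cm^d\norm\pi_{L^2}$. To prove \eqref{eq:nik}, it suffices to show that every difference $u=t_G-t_{G'}$ satisfies
\begin{equation}\label{eq:goal}
 \norm u_{C^2}\le\tfrac12\kappa(P_Qu^2)^{1/2}+\tfrac12\eps.
\end{equation}

\emph{Case \textup{(S)}.} Take $Q=[-1,1]^d$. The $C^1$ norms of $\rho$ and $1/\rho$ are bounded, and the $t_G$ are bounded in every $C^k$. Their Chebyshev coefficients therefore decay faster than any power, uniformly in $G$. Truncating the expansion of $u$ at degree $m=\lfloor\kappa^{1/(d+5)}\rfloor$ leaves a $C^2$ error $O(m^{-s})$ for every $s$. This is at most $\eps/\kappa$ when $\alpha\le n^L$. The polynomial inequalities then give
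\[
 \norm u_{C^2}\le Cm^{d+4}\{(Pu^2)^{1/2}+\eps/\kappa\},
\]
which implies \eqref{eq:goal}. In the analytic case, the $t_G$ are holomorphic and uniformly bounded on a common neighborhood of $Q$. The truncation error is then $O(e^{-cm})$, so the argument allows $\log\alpha\le\kappa^{1/(d+6)}$.

\emph{Case \textup{(G)}.} Take $\ell_j=1$ for the coordinates of $x'$, and $\ell_j=C\sqrt{\log n}$ with $C$ large for those of $y$. Put
\[
 F_G=e^{t_G}=\int\exp\{y^\top\mu_\theta(x')-\norm{\mu_\theta(x')}^2/2\}\,dG(\theta).
\]
The exponent is a quadratic polynomial in $x$ with $C^2$ norm $O(\sqrt{\log n})$ on $Q$. Hence $F_G$, $1/F_G$ and $t_G$ have $C^2$ norms at most $n^{o(1)}$, and $\rho$ and $1/\rho$ have $C^1$ norms at most $n^{o(1)}$. Let $E=F_G-F_{G'}$. The identity
\[
 u=E\int_0^1\{sF_G+(1-s)F_{G'}\}^{-1}ds
\]
gives $\norm u_{C^2}\le n^{o(1)}\norm E_{C^2}$ and $|E|\le n^{o(1)}|u|$.

Truncate the exponential series at order $m=\lceil C_L\log n/\log\log n\rceil$. For $C_L$ large, this gives a polynomial $\pi$ of total degree at most $2m$ with
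\[
 \norm{E-\pi}_{C^2}\le n^{o(1)}(C\sqrt{\log n})^{m-1}/(m-1)!\le\eps/n.
\]
Let $a=\log\log n$ and $Q'=Q/a$. Chebyshev's growth bound along lines through the origin gives $\sup_Q|\pi|\le(2a)^{2m}\sup_{Q'}|\pi|$, and $(2a)^{2m}=n^{o(1)}$. On $Q'$, the Lebesgue density of $P_Q$ is at least $n^{-o(1)}$. Markov's inequality on $Q$ and Nikolskii's on $Q'$ now give $\norm\pi_{C^2}\le n^{o(1)}(P_Q\pi^2)^{1/2}$. Therefore $\norm u_{C^2}\le n^{o(1)}\{(P_Qu^2)^{1/2}+\eps/n\}$, which implies \eqref{eq:goal}.\qed

\subsection{Proof of Lemma~\ref{lem:stein}}

The function $g=\rho(u-Pu)$ has mean zero under the product measure $\gamma$. Write $g=\sum_jg_j$, where $g_j=\EE_\gamma(g\mid x_1,\ldots,x_j)-\EE_\gamma(g\mid x_1,\ldots,x_{j-1})$. Define
\[
 V_j(x)=e^{x_j^2/2}\int_{x_j}^{\ell_j}g_j(x_1,\ldots,x_{j-1},s)e^{-s^2/2}\,ds,\qquad Tu=V/\rho.
\]
The integral over $[-\ell_j,\ell_j]$ is zero, so $V_j$ vanishes at $x_j=\pm\ell_j$. Integration by parts gives $\int V_j\partial_j\varphi\,d\gamma=\int g_j\varphi\,d\gamma$. Summing over $j$ proves the identity.

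In the definition of $V_j$, we may integrate toward the nearer endpoint. The Mills ratio bound then gives $|V_j|\le2\norm{g_j}_\infty$, and $|\partial_lV_j|\le2\norm{\partial_lg_j}_\infty$ for $l\ne j$. Also $\partial_jV_j=x_jV_j-g_j$. Thus $\norm V_{C^1}\le C\kappa\norm g_{C^1}$. Multiplication by $\rho$ and by $1/\rho$ each costs one more factor of $\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:cutoff}}

The unit ball of $C^1(Q)$ has a uniform $r/8$-net of log-cardinality at most $C(\sqrt{\log n}/r)^d$. By Bernstein's inequality, each net point $g$ has $|(P_n^W-P)g|\le r/2$ outside probability $2e^{-cnr^2}$, and so does $g=1$. When all these bounds hold, $D\le7r/8$. Since $nr^2=r^{-d-2}\ge n^{3/5}$, a union bound proves the first claim.

The function $D$ is $1/n$-Lipschitz in $w_i$ and $w_i/n$-Lipschitz in $x_i$. The derivatives of $\chi$ vanish unless $r\le D\le2r$. Taking $g=1$ shows that $\sum_iW_i\le2n$ whenever $D\le2r$. This proves the derivative bound. Finally, if $D\le2r$ and \eqref{eq:nik} holds, then $|(P_n^W-P)u^2|\le2r\kappa^2Pu^2\le Pu^2/2$.\qed

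\subsection{Proof of Proposition~\ref{prop:compare}}

\emph{Smoothing the maximum.} We use the soft maximum, a standard device in Gaussian comparison; see Chernozhukov, Chetverikov and Kato (2013). For $\beta>0$, give $t\in\mathcal T$ the probability $\pi_t\propto\exp(\beta nP_n^Wt)$. Let $\langle\cdot\rangle$ average over independent draws $t,t'$ from $\pi$, and put $u=t-t'$. Define $I_\beta$ and $J_\beta$ as $I$ and $J$, with $\langle t\rangle$ in place of $\bar t$. By dominated convergence, they tend to $I$ and $J$ as $\beta\to\infty$.

\emph{Integration by parts in the weights.} We have $\partial_{w_i}\langle t(X_i)\rangle=\beta\langle u(X_i)^2\rangle/2$. Applying \eqref{eq:gamma} to $\chi\langle t(X_i)\rangle$ and summing over $i$ gives
\begin{equation}\label{eq:I}
 I_\beta=\frac{n\beta}2\,\EE\bigl[\chi\langle P_n^Wu^2\rangle\bigr]+O(1/n).
\end{equation}

\emph{Integration by parts in the data.} Lemma~\ref{lem:stein}, applied in the variable $X_i$, gives
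\[
 \EE[\{t(X_i)-Pt\}\chi\pi_t]=\EE[Tt(X_i)\cdot\nabla_{x_i}(\chi\pi_t)].
\]
Here $\nabla_{x_i}\pi_t=\beta W_i\pi_t\{\nabla t(X_i)-\langle\nabla t(X_i)\rangle\}$. Summing over $t$ and $i$, and using the linearity of $T$, we obtain
\begin{equation}\label{eq:J}
 J_\beta=\frac{n\beta}2\,\EE\bigl[\chi\langle P_n^W(Tu\cdot\nabla u)\rangle\bigr]+O(1/n).
\end{equation}
The remainders in \eqref{eq:I} and \eqref{eq:J} come from the derivatives of $\chi$. By Lemma~\ref{lem:cutoff}, they are at most $C\kappa^4r^{-1}e^{-\sqrt n}$, whatever the values of $\beta$, $\alpha$ and $|\mathcal T|$.

\emph{Comparing the integrands.} By Lemma~\ref{lem:stein} and \eqref{eq:nik}, both $u^2$ and $Tu\cdot\nabla u$ have $C^1$ norm at most $C\kappa^5Pu^2$. Moreover, $P(Tu\cdot\nabla u)=Pu^2-(Pu)^2$. On $\{\chi>0\}$, we have $D\le2r$, so $|Pu|\le|P_n^Wu|+2r\kappa(Pu^2)^{1/2}$. Together with $Pu^2\le2P_n^Wu^2$, these bounds give
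\[
 |P_n^W(Tu\cdot\nabla u)-P_n^Wu^2|\le C\kappa^5r\,P_n^Wu^2+2(P_n^Wu)^2.
\]

\emph{Removing the mean term.} Put $E_t=\beta n(\max_{t'\in\mathcal T}P_n^Wt'-P_n^Wt)\ge0$. Then $\pi_t\le e^{-E_t}$, and $s^2e^{-s}\le1$ for $s\ge0$. Hence
\[
 n\beta\langle(P_n^Wu)^2\rangle=\frac{\langle(E_t-E_{t'})^2\rangle}{n\beta}
 \le\frac{2\langle E_t^2\rangle}{n\beta}\le\frac{2|\mathcal T|}{n\beta}.
\]
Subtracting \eqref{eq:I} from \eqref{eq:J} now gives
\[
 |J_\beta-I_\beta|\le C\kappa^5r|I_\beta|+C/n+2|\mathcal T|/(n\beta).
\]
Let $\beta\to\infty$.\qed

\section{Proof of Theorem~\ref{thm:counter}}

\emph{The kernel.} Choose $\psi\in C^\infty[0,1]$ with $\int\psi=0$, $\psi\le2$, and $\psi=2$ on $[0,2/3]$. By Cauchy--Schwarz, $\int\psi^2\ge8$. For each level $j\ge1$, cut $[0,1]$ into $M_j=2^{16j}$ equal cells. Let $b_{jl}$, $l\le M_j$, be translates of a smooth function with values in $[0,1]$. We take $b_{jl}$ to be supported inside cell $l$ and equal to one on all but a fraction $1/M_j$ of that cell. Put
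\[
 m_j=\int b_{jl}\le1/M_j,\qquad g_{jl}=b_{jl}-m_j-2^{-j}\psi.
\]
Let $\omega_{jl}:[0,1]\to[0,1]$ be smooth functions with maximum one and pairwise disjoint supports in $(0,1)$. Define
\[
 p_\theta(x)=1+\sum_{j,l}a_j\,\omega_{jl}(\theta)\,g_{jl}(x).
\]
The amplitudes $a_j>0$ are decreasing and satisfy $a_j\le1/M_j$. We take them so small that level $j$ of the sum has $C^j([0,1]^2)$ norm at most $2^{-j-1}$. The kernel is then smooth, integrates to one, lies in $[1/2,3/2]$, and has $p_0=1$.

Let $j(n)$ be the largest $j$ with $1+M_1+\cdots+M_j\le r_n$. Each value of $j(n)$ occurs for finitely many $n$. We may therefore shrink the amplitudes so that, for all large $n$, the levels above $j(n)$ contribute at most $e^{-n}$. This proves (i).

\emph{The event.} Let $j_0$ be the first level with $M_j>n^3$. Consider the following conditions on a uniform sample:
\begin{enumerate}[label=(\alph*)]
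\item $\sum_i\psi(X_i)\ge\sqrt n$;
\item $|\sum_i\{b_{jl}(X_i)-m_j\}|\le2^{-j-1}\sqrt n$ for all $j<j_0$ and all $l$;
\item at each level $j\ge j_0$, the observations lie in distinct cells, and $b_{jl}(X_i)=1$ when $X_i$ is in cell $l$;
\item at least $n/2$ observations lie in $[0,2/3]$.
\end{enumerate}
By the central limit theorem, the probability of (a) has a limit of at least $\PP\{N(0,1)\ge8^{-1/2}\}>0.36$. The sum in (b) has fourth moment at most $n/M_j+3n^2/M_j^2$. So (b) fails with probability at most
\[
 \sum_{j<j_0}\bigl(2^{4j+4}/n+48\cdot2^{-12j}\bigr)\le O(n^{-1/4})+0.012.
\]
Condition (c) fails with probability at most $\sum_{j\ge j_0}(n^2+n)/M_j=O(1/n)$, and (d) with probability $o(1)$. For large $n$, all four conditions thus hold with probability at least $1/3$. Assume that they do.

\emph{The coarse levels receive no mass.} Let $\Theta_0$ be the closed set on which $\omega_{jl}=0$ for all $j<j_0$. Let $v$ be the fitted vector of the NPMLE restricted to $\Theta_0$, and put $\Gamma(\theta)=\sum_ip_\theta(X_i)/v_i$. Then $|v_i-1|\le Cn^{-3}$. By \eqref{eq:kkt}, $\Gamma\le n$ on $\Theta_0$, which contains $0$.

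For $j<j_0$, conditions (a) and (b) give
\[
 \sum_ig_{jl}(X_i)\le-2^{-j-1}\sqrt n\le-n^{5/16}/2.
\]
Hence $\sum_ig_{jl}(X_i)/v_i<0$, and $\Gamma(\theta)<\Gamma(0)\le n$ outside $\Theta_0$. So $v$ is also the unrestricted fitted vector. Every NPMLE $G$ has $\int\Gamma\,dG=n$, and is therefore supported in $\{\Gamma=n\}\subset\Theta_0$.

\emph{The fine levels receive many atoms.} For such a $G$, write
\[
 v_i=1+y_i-B_0-B_1\psi(X_i),\qquad
 y_i=\sum_{j\ge j_0}\sum_la_jb_{jl}(X_i)\int\omega_{jl}\,dG,
\]
with $B_0,B_1\ge0$. For $j$ large and an occupied cell $l$, we have $\sum_ig_{jl}(X_i)>0$. Thus $\delta_0$ is not optimal, and $\sum_i\log v_i>0$. If all the $y_i$ were zero, (a) would give $\sum_i\log v_i\le\sum_i(v_i-1)\le0$. So $y_k>0$ for some $k$. There are then a level $j\ge j_0$ and a point $\theta$ with $\Gamma(\theta)=n$ and $\omega_{jl}(\theta)>0$, where $l$ is the cell of $X_k$.

Suppose that $X_i\le2/3$ and $y_i=0$. Since $\psi$ is maximal at $X_i$, we have $v_i<v_k$. Let $l'$ be the cell of $X_i$ at level $j$, and choose $\theta'$ with $\omega_{jl'}(\theta')=\omega_{jl}(\theta)$. By (c),
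\[
 \Gamma(\theta')-\Gamma(\theta)=a_j\,\omega_{jl}(\theta)\,(1/v_i-1/v_k)>0,
\]
which contradicts $\Gamma\le n$. Therefore $y_i>0$ for every observation in $[0,2/3]$. By (c), disjoint sets of parameters contribute to different $y_i$. By (d), $G$ has at least $n/2$ support points.\qed

\end{document}
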